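\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf Equilibrium Pareto Strategies for a Coalition\\
with Recursive Utility: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wang and Zhou constructed an equilibrium Pareto investment-consumption strategy for a coalition
of Epstein--Zin agents with different discount rates, under a restriction on the parameters.
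We give a short, self-contained proof of their result, which also removes the restriction.
The coupling term of the equilibrium ODE is a weighted average of negative powers of the unknowns.
It follows that the nonlinearity is nonnegative at the smallest component, and this one inequality
yields global solvability without any case distinction. The verification theorem is reduced to
an elementary ODE estimate. That estimate also shows that the equilibrium is unique, up to the way
the total stock holding is divided among the agents.

\medskip

\noindent{\bf Keywords.} Coalition portfolio selection, Epstein--Zin utility, time-inconsistency,
equilibrium Pareto strategy, minimum principle.

\medskip

\noindent{\bf AMS subject classifications.} 91G10, 91B10, 93E20, 34A12.

\section{Introduction}

When several people consume out of one fund, a natural objective for its manager is the average of
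their utilities. If they discount the future at different rates, a plan that maximizes this average
today will in general be abandoned tomorrow. Following Strotz \cite{Strotz}, one then asks for an
equilibrium, that is, a plan from which no short deviation is profitable to first order.

\medskip

Wang and Zhou \cite{WZ} solved this problem in a Black--Scholes market for $N$ agents with recursive
utilities of Epstein--Zin type \cite{EZ,DE}. The agents share a risk aversion $\gamma\in(0,1)$ and
an elasticity of intertemporal substitution $(1-\alpha)^{-1}$, $\alpha\in(0,1)$, and have individual
discount rates $\rho_i$. The main result of \cite{WZ} has two parts. First, a positive solution of a
singular system of $N$ ordinary differential equations, the {\it equilibrium ODE}, produces an
equilibrium \cite[Theorem 4.4]{WZ}. Second, this system has exactly one positive solution
\cite[Theorem 4.5]{WZ}, provided that
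\begin{equation}\label{A1}\tag{A1}
\gamma\ges 1-\alpha\qquad\hbox{or}\qquad
\max_i\rho_i\les\alpha\nu+\frac{\alpha(\mu-\nu)^2}{2\gamma\sigma^2},
\end{equation}
where $\nu,\mu,\sigma$ are the market coefficients.\footnote{We quote (A1) from the revision of
\cite{WZ} dated December 2026, which adds that all components of the solution are at least $1$ under
the second alternative. In the version of February 2024, the last term of (A1) reads
$(\mu-\nu)^2/(2\gamma\sigma)$. Theorem \ref{thm:WP} contains both statements. Our descriptions of
the proofs in \cite{WZ} refer to the version of February 2024.}

\medskip

This paper gives a simpler proof of both parts. Its contributions are the following.

\medskip

(i) We prove well-posedness from a single inequality. Up to a positive factor, the nonlinear part
of the $i$th equation is
$$
\frac1\alpha\,\theta_i^{-q}-\sum_{k=1}^N\frac{\theta_k}{\theta_1+\dots+\theta_N}\,\theta_k^{-q},
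\qquad q=\frac{\alpha\gamma}{(1-\alpha)(1-\gamma)}>0.
$$
An average does not exceed its largest term, so this expression is nonnegative when $\theta_i$ is
the smallest component. The solution therefore stays away from zero. Its growth rates involve only
negative powers, so it cannot blow up either.

\medskip

(ii) We prove the verification theorem without stochastic estimates. Wealth is factored out of the
objective before the strategy is perturbed, and what remains is a comparison of two ODEs on a short
interval.

\medskip

(iii) The shorter argument proves more. Assumption \eqref{A1} is not needed, the gain from a
deviation of length $\e$ is at most of order $\e^2$, and there are no other equilibria.

\subsection{Literature review on the coalition problem}

Efficient allocations among agents with recursive utility were studied by Duffie, Geoffard, and
Skiadas \cite{DGS} and by Dumas, Uppal, and Wang \cite{DUW}. For the time-inconsistency of collective
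choice under heterogeneous discounting, see Jackson and Yariv \cite{JY}. Equilibria defined by short
deviations in continuous time were developed by Ekeland and Pirvu \cite{EP}, Yong \cite{Yong}, and
Bj\"ork, Khapko, and Murgoci \cite{BKM}, among others. Wang, Yong, and Zhou \cite{WYZ} carried this
theory over to controlled forward-backward systems, with a two-agent version of the present model
as an application. The closest work is \cite{WZ}, which contains the only earlier proof for $N$
agents that we know of. The model, the definition of equilibrium, the power form of the utilities,
the candidate strategy, and the equilibrium ODE are all taken from there.

\subsection{Literature review on the tools}

The tools used below are classical. Under a deterministic proportional strategy, Epstein--Zin utility
is governed by a Bernoulli equation, which can be solved explicitly; this is used, for instance, by
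Dianetti, Riedel, and Stanca \cite[Section 3]{DRS}. Differentiating a minimum of smooth functions is
a standard way to prove a maximum principle; see Hamilton \cite{Hamilton}. Proving uniqueness of
equilibria by Lebesgue differentiation follows an idea of Hu, Jin, and Zhou \cite{HJZ}. What we add is
the observation in (i), which makes a minimum principle available for the equilibrium ODE.
Besides elementary real analysis and It\^o calculus, the proofs use only the local existence and
continuation theorem for ODEs, which is stated in Appendix C.

\medskip

Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the results.
Section \ref{sec:interpretation} interprets the key inequality, compares the two proofs, and records
two by-products. The main results are proved in Section \ref{sec:proofs}.

\section{The model and problem formulation}\label{sec:model}

Throughout, $N\ges1$, $T>0$, $\mu>\nu$, $\sigma>0$, $\alpha,\gamma\in(0,1)$, and
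$\rho_1,\dots,\rho_N\in\mathbb R$ are arbitrary. We put
\begin{equation}\label{pq}
p=\frac{\alpha}{1-\gamma},\qquad q=\frac{\alpha\gamma}{(1-\alpha)(1-\gamma)},
\qquad\hbox{so that}\qquad
1-q=\frac{1-p}{1-\alpha}=\frac{1-\gamma-\alpha}{(1-\alpha)(1-\gamma)}.
\end{equation}

Let $U=[0,\infty)^N\times[0,\infty)^N$. As in \cite{WZ}, a {\it strategy} is a deterministic,
measurable, essentially bounded function $u=(\pi,c):[0,T]\to U$. Null sets of times play no role,
so we take it to be bounded. The entries $\pi_i$ and $c_i$ are the stock holding and the consumption
rate of agent $i$, as fractions of the common wealth $X$. Writing $\Pi=\sum_j\pi_j$, we have
\begin{equation}\label{state}
dX(s)=X(s)\Big[\nu+(\mu-\nu)\Pi(s)-\sum_{j=1}^Nc_j(s)\Big]ds+\sigma\Pi(s)X(s)\,dW(s),
\qquad X(t)=x>0,
\end{equation}
where $W$ is a scalar Brownian motion. The utility process of agent $i$ satisfies
\begin{equation}\label{BSDE}
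Y_i(s)=\mathbb E_s\Big[\int_s^Tg_i\big(c_i(r)X(r),Y_i(r)\big)\,dr
+\frac{X(T)^{1-\gamma}}{1-\gamma}\Big],\qquad s\in[t,T].
\end{equation}
Here $\mathbb E_s$ is the conditional expectation given the path of $W$ up to time $s$, and
$$
g_i(z,y)=\alpha^{-1}\big[z^\alpha\big((1-\gamma)y\big)^{1-p}-\rho_i(1-\gamma)y\big]
$$
is the Epstein--Zin aggregator. For $u=(\pi,c)\in U$ and $y>0$, define
\begin{align*}
b(u)&=\nu+(\mu-\nu)\Pi-\frac{\gamma\sigma^2}{2}\Pi^2-\sum_{j=1}^Nc_j,\\
f_i(y,u)&=(1-\gamma)\Big[\Big(b(u)-\frac{\rho_i}{\alpha}\Big)y
+\frac1\alpha\,c_i^\alpha\,y^{1-p}\Big].
\end{align*}
The next statement is \cite[Proposition 2.1]{WZ}, supplemented by an explicit formula.
It is proved in Appendix A.

\begin{proposition}\label{prop:utility}
For every strategy $u$ and every $i$, the equation
\begin{equation}\label{ODE-u}
\dot\theta_i(s)+f_i(\theta_i(s),u(s))=0\quad\hbox{for a.e. }s\in[0,T],\qquad\theta_i(T)=1,
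\end{equation}
has exactly one positive, absolutely continuous solution $\theta_i^u$.
With $k_i(s)=\alpha b(u(s))-\rho_i$, it is given by
\begin{equation}\label{explicit}
\theta_i^u(s)^p=e^{\int_s^Tk_i(\tau)d\tau}+\int_s^Te^{\int_s^rk_i(\tau)d\tau}c_i(r)^\alpha\,dr.
\end{equation}
The process $Y_i=\theta_i^uX^{1-\gamma}/(1-\gamma)$ solves \eqref{BSDE}.
\end{proposition}

As in \cite{WZ}, the utility of agent $i$ is understood to be this Markovian solution, and the
agents receive equal weights. The objective of the coalition is therefore
\begin{equation}\label{J}
J(t,x;u)=\frac1N\sum_{i=1}^NY_i(t)=\frac{x^{1-\gamma}}{N(1-\gamma)}\sum_{i=1}^N\theta_i^u(t).
\end{equation}

\section{The main result}\label{sec:main}

\subsection{Equilibrium Pareto strategy}

Given strategies $\bar u,u$ and times $0\les t<t+\e\les T$, let $\bar u^\e$ be the strategy that
equals $u$ on $[t,t+\e)$ and $\bar u$ elsewhere. The following is \cite[Definition 4.1]{WZ}.

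\begin{definition}
A strategy $\bar u$ with wealth process $\bar X$ is an {\it equilibrium Pareto
investment-consumption strategy} (EPICS) if, for every $t\in[0,T)$ and every strategy $u$,
\begin{equation}\label{EPICS}
\limsup_{\e\downarrow0}\frac{J(t,\bar X(t);\bar u^\e)-J(t,\bar X(t);\bar u)}{\e}\les0.
\end{equation}
\end{definition}

\subsection{Equilibrium ODE: Verification theorem and well-posedness}

For $y\in(0,\infty)^N$, write $S=\sum_jy_j$ and $H(y,u)=\sum_if_i(y_i,u)$. Then
$$
\frac{H(y,u)}{1-\gamma}=S\Big[\nu+(\mu-\nu)\Pi-\frac{\gamma\sigma^2}{2}\Pi^2\Big]
+\sum_{i=1}^N\Big[\frac1\alpha\,y_i^{1-p}c_i^\alpha-Sc_i\Big]-\frac1\alpha\sum_{i=1}^N\rho_iy_i.
$$
Each bracket is a strictly concave function of one of the variables $\Pi,c_1,\dots,c_N$.
Hence $u\in U$ maximizes $H(y,\cdot)$ if and only if $\gamma\sigma^2\Pi=\mu-\nu$ and
$y_i^{1-p}c_i^{\alpha-1}=S$ for all $i$, that is,
\begin{equation}\label{maximizer}
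\Pi=\frac{\mu-\nu}{\gamma\sigma^2},\qquad c_i=S^{\frac1{\alpha-1}}y_i^{1-q},\quad i=1,\dots,N.
\end{equation}
For such $u$ we have $c_i^\alpha y_i^{1-p}=Sc_i=S^{\frac\alpha{\alpha-1}}y_i^{1-q}$, and so
\begin{equation}\label{f-max}
f_i(y_i,u)=(1-\gamma)y_i\big[a_i+R_i(y)\big],
\end{equation}
where
\begin{equation}\label{R}
a_i=\nu+\frac{(\mu-\nu)^2}{2\gamma\sigma^2}-\frac{\rho_i}{\alpha},\qquad
R_i(y)=S^{\frac\alpha{\alpha-1}}\Big[\frac1\alpha\,y_i^{-q}-\sum_{k=1}^N\frac{y_k}{S}\,y_k^{-q}\Big].
\end{equation}
The {\it equilibrium ODE} is the system
\begin{equation}\label{E-ODE}
\dot\theta_i(t)+(1-\gamma)\theta_i(t)\big[a_i+R_i(\theta(t))\big]=0,\qquad\theta_i(T)=1,
\qquad i=1,\dots,N.
\end{equation}
With a positive solution $\theta$ on $[0,T]$ we associate the strategies $\bar u=(\bar\pi,\bar c)$
such that
\begin{equation}\label{strategy}
\sum_{j=1}^N\bar\pi_j(t)=\frac{\mu-\nu}{\gamma\sigma^2},\qquad
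\bar c_i(t)=\Big(\sum_{j=1}^N\theta_j(t)\Big)^{\frac1{\alpha-1}}\theta_i(t)^{1-q},
\quad i=1,\dots,N.
\end{equation}
Such strategies exist, since $\mu>\nu$ and the functions $\bar c_i$ are continuous. By \eqref{pq},
\eqref{E-ODE} is equation (4.11) of \cite{WZ}, and \eqref{strategy} is (4.9)--(4.10) there.

\begin{theorem}\label{thm:VT}
Let $\theta$ be a positive solution of \eqref{E-ODE} on $[0,T]$, and let $\bar u$ satisfy
\eqref{strategy}. For each strategy $u$ there is a constant $K$ such that
\begin{equation}\label{gain}
J(t,x;\bar u^\e)-J(t,x;\bar u)\les Kx^{1-\gamma}\e^2,\qquad x>0,\quad 0\les t<t+\e\les T.
\end{equation}
In particular, $\bar u$ is an EPICS.
\end{theorem}

\begin{theorem}\label{thm:WP}
System \eqref{E-ODE} has exactly one positive solution on $[0,T]$. With $a=\min_ia_i$, it satisfies
\begin{equation}\label{lower}
\theta_i(t)\ges e^{(1-\gamma)a(T-t)},\qquad i=1,\dots,N.
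\end{equation}
\end{theorem}

The second alternative in \eqref{A1} says that $a\ges0$, and then \eqref{lower} gives
$\theta_i\ges1$. Together, the two theorems yield \cite[Corollary 4.6]{WZ} without \eqref{A1}.

\begin{corollary}\label{cor}
For all $\alpha,\gamma\in(0,1)$, all discount rates, and every horizon $T$, formulas
\eqref{E-ODE}--\eqref{strategy} define an EPICS.
\end{corollary}

\section{Interpretation and comparison}\label{sec:interpretation}

\subsection{The agent with the lowest utility}

By \eqref{strategy}, the ratio $\bar c_i/\theta_i$ equals $\theta_i^{-q}$ times a factor common to
all agents. It is thus largest for the agent whose utility is lowest. For that agent,
$$
\frac{\bar c_i}{\sum_k\bar c_k}\ges\frac{\theta_i}{\sum_k\theta_k}.
$$
In words, the worst-off agent's share of consumption is at least his or her share of total utility.
Since $R_i(\theta)=\alpha^{-1}(\bar c_i/\theta_i)\sum_k\theta_k-\sum_k\bar c_k$, the benefit of this
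agent's own consumption outweighs the drain on the fund caused by the whole coalition.
This is why no $\theta_i$ can be driven to zero.

\subsection{Comparison with the earlier proof}

The proof in \cite{WZ} first shows that the components $\theta_i$ are ordered by the discount rates.
It then establishes a lower and an upper bound separately under each alternative in \eqref{A1}.
Under one alternative it uses the sign of the exponent $1-q$. Under the other it uses $1-q<1$, but
only at a time when the smallest component equals $1$. Inequality \eqref{key} below can be viewed as
a scale-free form of this last step. It holds at every point of $(0,\infty)^N$, so the barrier at
level $1$ and the two cases disappear. The ordering is also unnecessary, because we never need to
know which component is the smallest. Table 1 lists the differences.

\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
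Step & Proof in \cite{WZ} & Present proof\\
\hline
Utility of a strategy & three comparison equations, two cases & one substitution\\
\hline
Verification & It\^o expansions, SDE and ODE estimates & one ODE estimate\\
\hline
Well-posedness & ordering, then four separate bounds & one inequality\\
\hline
Extra hypothesis & (A1) & none\\
\hline
\end{tabular}

\medskip
Table 1: The steps of the two proofs
\end{center}

\subsection{Uniqueness and unequal weights}

The two by-products recorded here are not used in Section \ref{sec:proofs}.

\begin{proposition}
Every EPICS satisfies \eqref{strategy} for a.e.\ $t\in[0,T]$, where $\theta$ is the solution given
by Theorem \ref{thm:WP}.
\end{proposition}

\begin{proof}
Let $\bar u$ be an EPICS and $\bar\theta=\theta^{\bar u}$. Define a continuous strategy $u$ by
\eqref{maximizer} with $y=\bar\theta(s)$ and $\pi_1=\dots=\pi_N$. The function
$s\mapsto H(\bar\theta(s),u(s))-H(\bar\theta(s),\bar u(s))$ is bounded and nonnegative.
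By \eqref{J}, \eqref{EPICS}, and the expansion \eqref{expansion} of Appendix B, its average over
$[t,t+\e]$ tends to $0$ for every $t<T$. By Lebesgue's differentiation theorem it vanishes a.e.
Thus $\bar u(s)$ maximizes $H(\bar\theta(s),\cdot)$ for a.e.\ $s$. By \eqref{ODE-u} and
\eqref{f-max}, $\bar\theta$ solves \eqref{E-ODE} a.e., hence everywhere, as the vector field is
continuous. So $\bar\theta=\theta$, and \eqref{maximizer} gives \eqref{strategy}.
\end{proof}

\begin{remark}
For the objective $\sum_i\lambda_iY_i(t)$ with weights $\lambda_i>0$, take $H=\sum_i\lambda_if_i$,
$S=\sum_j\lambda_jy_j$, and $z_i=\lambda_i^{(\gamma-1)/\gamma}y_i$. The maximizing $\Pi$ is
unchanged, while \eqref{maximizer} and \eqref{R} become
$$
c_i=S^{\frac1{\alpha-1}}\lambda_iy_iz_i^{-q},\qquad
R_i(y)=S^{\frac\alpha{\alpha-1}}\Big[\frac1\alpha\,z_i^{-q}
-\sum_{k=1}^N\frac{\lambda_ky_k}{S}\,z_k^{-q}\Big].
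$$
Appendix B applies with weighted sums. Appendix C applies with
$m=\min_i\log(\lambda_i^{(\gamma-1)/\gamma}\theta_i)$, the lower bound now being
$m(t)\ges m(T)+(1-\gamma)a(T-t)$. Hence an equilibrium exists for all positive weights.
\end{remark}

\section{Appendix: Proof of the main results}\label{sec:proofs}

\subsection*{Appendix A: Proof of Proposition \ref{prop:utility}}

Since $p(1-\gamma)=\alpha$, a positive function $\theta_i$ solves \eqref{ODE-u} if and only if
$w=\theta_i^p$ solves the linear equation
$$
\dot w+k_iw+c_i^\alpha=0,\qquad w(T)=1.
$$
The unique solution of the latter is the right-hand side of \eqref{explicit}, which is positive.

Next, It\^o's formula shows that $Z=X^{1-\gamma}$ satisfies
$dZ=(1-\gamma)Z\,[b(u)\,ds+\sigma\Pi\,dW]$. Let $\theta_i=\theta_i^u$ and
$Y_i=\theta_iZ/(1-\gamma)$. By \eqref{ODE-u} and $X^\alpha=Z^p$,
$$
dY_i=-\frac Z\alpha\big[c_i^\alpha\theta_i^{1-p}-\rho_i\theta_i\big]ds+\sigma\Pi\theta_iZ\,dW
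=-g_i(c_iX,Y_i)\,ds+\sigma\Pi\theta_iZ\,dW.
$$
The process $Z$ solves a linear equation with bounded coefficients, so its second moments are
bounded and the stochastic integral is a martingale. Integrating over $[s,T]$ and applying
$\mathbb E_s$ gives \eqref{BSDE}. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:VT}}

First let $\bar u$ and $u$ be any two strategies, with values in a bounded set $B\subset U$.
Put $\bar\theta=\theta^{\bar u}$ and $\theta^\e=\theta^{\bar u^\e}$. Formula \eqref{explicit} shows
that $\theta^\e(t+\e)=\bar\theta(t+\e)$, and that all components of $\bar\theta$ and $\theta^\e$ take
values in a compact interval $I\subset(0,\infty)$ independent of $t$ and $\e$.
On $I\times B$, both $f_i$ and $\partial_yf_i$ are bounded. The first bound and \eqref{ODE-u} give
$|\theta^\e-\bar\theta|=O(\e)$ on $[t,t+\e]$. The second then gives
\begin{equation}\label{expansion}
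\begin{aligned}
\sum_{i=1}^N\big[\theta_i^\e(t)-\bar\theta_i(t)\big]
&=\int_t^{t+\e}\big[H(\theta^\e(s),u(s))-H(\bar\theta(s),\bar u(s))\big]ds\\
&=\int_t^{t+\e}\big[H(\bar\theta(s),u(s))-H(\bar\theta(s),\bar u(s))\big]ds+O(\e^2),
\end{aligned}
\end{equation}
uniformly in $t$.

Now let $\theta$ and $\bar u$ be as in the theorem. By \eqref{maximizer}, $\bar u(s)$ maximizes
$H(\theta(s),\cdot)$. By \eqref{f-max} and \eqref{E-ODE}, $\theta$ solves \eqref{ODE-u} for the
strategy $\bar u$, so $\bar\theta=\theta$. The last integrand in \eqref{expansion} is therefore
nonpositive, and \eqref{gain} follows from \eqref{J}. Taking $x=\bar X(t)$ gives \eqref{EPICS}. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:WP}}

The vector field of \eqref{E-ODE} is smooth on $(0,\infty)^N$. By the local existence and
continuation theorem \cite[Chapter II]{Hartman}, there is a unique positive solution $\theta$ on a
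maximal interval $(t_*,T]$, where $-\infty\les t_*<T$; and if $t_*$ is finite, then $\theta$ does
not stay in any compact subset of $(0,\infty)^N$.

The weights $y_k/S$ in \eqref{R} add up to $1$, while $q>0$ and $1/\alpha>1$. Hence
\begin{equation}\label{key}
R_i(y)\ges0\qquad\hbox{whenever}\qquad y_i=\min_ky_k.
\end{equation}
The function $m=\min_k\log\theta_k$ is locally Lipschitz on $(t_*,T]$, and $m(T)=0$.
Let $t<T$ be a point where $m$ is differentiable, and let $i$ attain the minimum at $t$.
The nonnegative function $\log\theta_i-m$ vanishes at $t$, so its derivative vanishes there too.
By \eqref{E-ODE} and \eqref{key},
$$
-\dot m(t)=-\frac{\dot\theta_i(t)}{\theta_i(t)}=(1-\gamma)\big[a_i+R_i(\theta(t))\big]\ges(1-\gamma)a.
$$
This holds for a.e.\ $t$, and integration yields \eqref{lower} on $(t_*,T]$.

Suppose that $t_*$ is finite. By \eqref{lower}, all $\theta_i$ are then bounded below by some
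$\delta>0$. The exponents $\alpha/(\alpha-1)$ and $-q$ in \eqref{R} are negative, so
$|R_i(\theta)|\les\alpha^{-1}\delta^{\frac\alpha{\alpha-1}-q}$. By \eqref{E-ODE}, each
$\log\theta_i$ has a bounded derivative on the bounded interval $(t_*,T]$. Thus $\theta$ stays in a
compact subset of $(0,\infty)^N$, a contradiction. Hence $t_*=-\infty$. \qed

\end{document}
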